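# Zero-Delay Coding of Many Gaussian Sources on a Gaussian MAC: The High-SNR Loss Lies Between 1.50 and 1.54 dB

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ Gaussian sources with equal variances and a common correlation coefficient $0\le\rho<1$. They are encoded separately, one sample each, and sent in one use of a Gaussian multiple access channel. The loss of a scheme is the ratio of its distortion to the cooperative bound for arbitrary code length, in the limit of high signal-to-noise ratio (SNR). For the Distributed Quantizer Linear Coder of Floor et al., this loss was estimated at 7.2 to 10.2 dB for large $M$. We construct zero-delay mappings whose loss is bounded uniformly in $M$ and $\rho$, by a bound that tends to $\pi e/6$ (1.533 dB) as $M\to\infty$. We also prove that every zero-delay distributed scheme loses at least a factor $\sqrt2\,((1-\rho)/2)^{1/M}$, which tends to 1.505 dB. For fixed $\rho$, with the SNR tending to infinity before $M$, the optimal loss is thus determined to within 0.03 dB.

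## I. Introduction

We consider joint source-channel coding (JSCC) of correlated Gaussian sources over a Gaussian multiple access channel (GMAC), where the receiver reconstructs every source. For two sources and long codes, Lapidoth and Tinguely [1] found the optimal distortion at low SNR and its asymptotics at high SNR. Zero-delay mappings for two sources were proposed in [2].

The closest earlier work is that of Floor, Kim, Ramstad, Balasingham, Wernersson and Skoglund [3]. They introduced the Distributed Quantizer Linear Coder (DQLC) for $M$ sources and estimated its high-SNR loss to the cooperative bound as

$$
(b^2\vartheta/3)^{1-1/M},\qquad b\approx4,\quad 1\le\vartheta\le2. \tag{1}
$$

For large $M$ this is about 7.2 dB at weak correlation and 10.2 dB at strong correlation. The derivation leaves out anomalous errors, whose probability does not vanish for fixed $b$, so (1) is an approximation. The authors asked whether such an accumulating loss is unavoidable for zero-delay distributed encoders. Later work extended DQLC to longer codes [4] and to fading channels [5]. We know of no earlier answer to the question.

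Our main contribution is an answer in the limit where first the SNR and then $M$ tend to infinity, at any fixed $0\le\rho<1$. A loss is unavoidable, and its least value lies between 1.505 and 1.533 dB. The lower bound covers arbitrary measurable encoders and decoders. We also give an explicit scheme that improves on (1) for every $M\ge2$ when $\rho\le0.48$.

The number $\pi e/6$ is the classical loss of scalar quantization followed by entropy coding [6], or by Slepian-Wolf coding over long blocks [7]. Those arguments do not apply here. With one sample per source, binning has an error probability that stays positive as the SNR grows, while the target distortion tends to zero. Our construction confines the likely failures to the least significant digits.

Several of its ingredients have precedents. The masks resemble conditional disclosure of secrets [8] and additive randomized encodings [9]. Using data in place of random masks recalls bits-back coding [10]. Guard spaces of growing width appear in the single-sample codes of [11].

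The lower bound uses Hoeffding's variance decomposition, as do proofs of entropy power inequalities [12], together with a new entropy inequality. It is related in spirit to results on linear lossy encoders over the binary field (see [13]), which we do not use.

Section II states the problem and the main theorem and proves the lower bound. Section III constructs and analyzes the main scheme. Section IV gives the explicit scheme, and Section V summarizes.

## II. Problem statement and bounds

### A. Problem statement

Let $M\ge2$ and $0\le\rho<1$, and put $\sigma^2=1-\rho$. The sources are $x_m=s+w_m$, where $s\sim\mathcal N(0,\rho)$ and $w_m\sim\mathcal N(0,\sigma^2)$ are all independent. The receiver observes

$$
z=\sum_{m=1}^M f_m(x_m)+n,
$$

where $n\sim\mathcal N(0,1)$ is independent of the sources. The power constraint is $\sum_m\mathbf E f_m(x_m)^2\le MP$, so $P$ is the SNR. Let $D^*$ be the infimum of

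$$
D=\frac1M\sum_{m=1}^M D_m,\qquad D_m=\mathbf E\,(x_m-g_m(z))^2,
$$

over all measurable $f_m$ and $g_m$ meeting this constraint. Logarithms are natural.

As $P\to\infty$, the cooperative lower bound of [3, Proposition 1] is asymptotic to

$$
D_0=\left(\frac{(1-\rho)^{M-1}}{MP}\right)^{1/M}.
$$

Write $\underline L_M(\rho)$ and $\overline L_M(\rho)$ for the lower and upper limits of $D^*/D_0$ as $P\to\infty$.

### B. Main result

**Theorem 1.** *The following hold for all $M\ge2$ and $0\le\rho<1$.*

*(a)* $\ \underline L_M(\rho)\ge\sqrt2\,\big((1-\rho)/2\big)^{1/M}$.

*(b)* $\ \overline L_M(\rho)\le U_M$, *where $U_M$ is finite, does not depend on $\rho$, and tends to $\pi e/6$ as $M\to\infty$. This remains true if each encoder is separately limited to power $P$.*

*(c)* $\ \overline L_M(\rho)\le\left(\dfrac{\pi\sqrt3}{2(1-\rho)}\right)^{1-1/M}$.

In particular, $\sup_{M,\rho}\overline L_M(\rho)<\infty$, and for every fixed $\rho$,

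$$
1.4142\ldots=\sqrt2\le\liminf_{M\to\infty}\underline L_M(\rho)\le\limsup_{M\to\infty}\overline L_M(\rho)\le\frac{\pi e}{6}=1.4232\ldots
$$

### C. Distortion lower bound

Part (a) follows directly from the next proposition.

**Proposition 1.** *For fixed $M$ and $\rho$, as $P\to\infty$,*

$$
D^*\ge\big(\sqrt2-o(1)\big)\,\sigma^2\,(1+2MP)^{-1/M}.
$$

The key is an entropy inequality in which the variance of an estimate costs twice as much as its squared bias. It is proved in Section II-D.

**Lemma 1.** *Let $X$ be uniform on a bounded interval, and let $Y$ be real and square integrable. Put $B=\mathbf E(X-\mathbf E[Y|X])^2$ and $V=\mathbf E\operatorname{Var}(Y|X)$. Then*

$$
h(X|Y)\le \tfrac12B+V+\gamma,\qquad \gamma=\tfrac12\log(\pi\sqrt2).
$$

The Gaussian maximum entropy bound would give only $\gamma=\frac12\log2\pi$.

*Proof of Proposition 1.* It suffices to consider sequences of schemes with $D\to0$. Write $n=n^++n^-$ with independent $\mathcal N(0,\frac12)$ terms, and put

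$$
W_m^+=n^++\sum_{i>m}f_i(x_i),\qquad W_m^-=n^-+\sum_{i<m}f_i(x_i).
$$

Given $s$, the variables $x_m,W_m^+,W_m^-$ are independent, and $z=f_m(x_m)+W_m^++W_m^-$. Hence

$$
Y_m^\pm=\mathbf E[g_m(z)\mid s,x_m,W_m^\pm]
$$

is a function of $s$ and $f_m(x_m)+W_m^\pm$.

The encoder outputs are independent given $s$, so the mean conditional variance of their sum is at most $MP$. The Gaussian capacity bound, the chain rule and data processing give

$$
\tfrac12\log(1+2MP)\ge I\Big(x_1,\dots,x_M;\sum_i f_i(x_i)+n^\pm\,\Big|\,s\Big)\ge\sum_m I(x_m;Y_m^\pm|s).
$$

Here the chain rule runs in increasing order of $m$ for the plus sign and in decreasing order for the minus sign. Adding the two versions,

$$
\sum_m\sum_\pm h(x_m|Y_m^\pm,s)\ge M\log(2\pi e\sigma^2)-\log(1+2MP). \tag{2}
$$

Let $\mu_m=\mathbf E[g_m(z)|s,x_m]$, $B_m=\mathbf E(x_m-\mu_m)^2$ and $V_m^\pm=\mathbf E(Y_m^\pm-\mu_m)^2$. Given $(s,x_m)$, the two variables $Y_m^\pm-\mu_m$ are centered and independent. Each is an orthogonal projection of $g_m(z)-\mu_m$. Bessel's inequality therefore gives

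$$
D_m\ge B_m+V_m^++V_m^-. \tag{3}
$$

To apply Lemma 1, we represent $w_m$ as a mixture of uniform variables. If $R$ has the chi distribution with three degrees of freedom, a uniform point of $[-\sigma R,\sigma R]$ is $\mathcal N(0,\sigma^2)$. Generate such an $R$ from $w_m$ using independent randomness. Then $I(w_m;R)=h(w_m)-\mathbf E\log(2\sigma R)$ is finite, and

$$
I(w_m;R|Y_m^\pm,s)\le I(w_m;R)-I(Y_m^\pm-s;R).
$$

By (3), $Y_m^\pm-s\to w_m$ in mean square. By lower semicontinuity of mutual information, the right side tends to zero.

Now apply Lemma 1 conditionally on $(s,R)$, with both variables divided by $\sqrt D$. Averaging gives

$$
h(x_m|Y_m^\pm,s)\le\tfrac12\log D+\frac{B_m/2+V_m^\pm}{D}+\gamma+o(1).
$$

By (3), the sum over $m$ and both signs is at most $M(\log D+1+2\gamma)+o(1)$. Compare this with (2) and use $2\pi e^{-2\gamma}=\sqrt2$. ∎

### D. Proof of the entropy inequality

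Put

$$
\alpha=2^{3/4},\qquad \omega(b)=\min\{e^{b^2/4},e\}+1-b^2 .
$$

We use Lemmas 4 and 5, which are proved in the Appendix. Let $X$ be uniform on $[0,\ell]$.

*Step 1: reduction to a periodic function.* Define

$$
p(u)=\sum_{i\in\mathbb Z}\mathbf E\,e^{-(u-Y-i\ell)^2},\qquad \psi(x)=\max_u\{\log p(u)-(x-u)^2\}.
$$

Both functions have period $\ell$. The function $p$ is positive and real analytic, and $\int_0^\ell p=\sqrt\pi$.

Let $u_x=(x+\mathbf E[Y|X=x])/2$ and $c(x,y)=(y-u_x)^2+(x-u_x)^2$. Then $\mathbf E\,c(X,Y)=B/2+V$. Also $\log\int e^{-c(x,y)}P_Y(dy)\le\psi(x)$. The variational formula for relative entropy gives

$$
I(X;Y)\ge-\mathbf E\,c(X,Y)-\mathbf E\,\psi(X).
$$

Since $e^\gamma=2\sqrt\pi/\alpha$, it remains to show that

$$
\frac1\ell\int_0^\ell\psi\,dx\le\log\frac{2\sqrt\pi}{\alpha\ell}. \tag{4}
$$

*Step 2: a lower bound on the mass of $p$.* The function $H(u)=\log p(u)+u^2$ is the logarithm of a Laplace transform, so it is convex. Hence

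$$
\psi(x)+x^2/2=\max_v\{H(x/2+v)-2v^2\}
$$

is convex. Put $b=-\psi'$. Then $y(x)=x-b(x)$ is nondecreasing, and $b$ can jump only downward.

Where $\psi$ is differentiable, the maximizer in its definition is $u(x)=x-b(x)/2=(x+y(x))/2$. Thus $p(u(x))=e^{\psi+b^2/4}$.

At a jump of $y$, both $u(x-)$ and $u(x+)$ are maximizers. Thus $p(u)\le e^{\psi(x)+(u-x)^2}$ for all $u$, with equality at these two points. By Lemma 4, the mean of $p$ between them is at least $e^{\psi(x)}$.

Integrate $p$ over a period using $2\,du=dx+dy$, treating the jumps by the last estimate. This gives

$$
2\sqrt\pi\ge\int e^{\psi+b^2/4}dx+\int e^\psi dy.
$$

Integration by parts over the period gives $\int e^\psi dy=\int e^\psi(1-b^2)\,dx$. Therefore

$$
2\sqrt\pi\ge\int_0^\ell e^\psi\omega(b)\,dx. \tag{5}
$$

*Step 3: comparison with parabolas.* Put $\chi=\psi+\log(\ell/(2\sqrt\pi))$ and

$$
\Phi(\chi,b)=e^\chi\omega(b)-\chi-1-\log\alpha.
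$$

We claim that $\int_0^\ell\Phi(\chi,b)\,dx\ge0$. Together with (5), this gives $\ell\ge\int_0^\ell(\chi+1+\log\alpha)\,dx$, which is (4).

If $p$ is constant, then $b=0$, and the claim follows from $2e^\chi\ge\chi+1+\log2$.

Otherwise, consider the points where a one-sided limit of $b$ vanishes. They include the maxima of $\psi$. Each is a zero of $p'$, so a period contains finitely many. Between two consecutive ones, $b$ cannot pass from negative to positive, because it has no upward jumps. A period therefore splits into finitely many intervals on each of which, possibly after reflecting $x$, we have $b>0$ and $b\to0$ at the left endpoint.

Take one such interval, and let $\chi_0$ be the value of $\chi$ at its left endpoint. Since $db\le dx$ and $d\chi=-b\,dx$, the function $\chi+b^2/2$ is nonincreasing there. Hence

$$
b\le\beta:=\sqrt{2(\chi_0-\chi)},\qquad \beta\,d\beta=b\,dx.
$$

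By Lemma 5(i) and $2e^\chi\ge\chi+1+\log\alpha$, the ratio $\Phi(\chi,b)/b$ is nonincreasing in $b>0$. If $r$ is the final value of $\beta$, it follows that

$$
\begin{aligned}
\int\Phi(\chi,b)\,dx&\ge\int_0^r\Phi(\chi_0-\beta^2/2,\beta)\,d\beta\\
&\ge r\left[\alpha e^{\chi_0-r^2/6}-\big(\chi_0-r^2/6+1+\log\alpha\big)\right]\ge0.
\end{aligned}
$$

The second inequality is Lemma 5(ii), and the third is $e^t\ge1+t$. This proves Lemma 1. ∎

## III. Distributed nonlinear JSCC with masked digits

This section proves Theorem 1(b). Divide the sources by $\sigma$, so that $w_m\sim\mathcal N(0,1)$ and $\mathbf E x_m^2=\sigma^{-2}$. We return to the original units at the end.

### A. Formulation of encoders and decoders

Set

$$
\lambda=1+\lceil\log M\rceil,\qquad\eta=1/\lambda,\qquad N=8\lambda^2,\qquad r=\lfloor\sqrt\lambda\rfloor.
$$

A resolution parameter $T$ will tend to infinity with $P$. Put $K=\lceil\log_2\log T\rceil$, and take $T$ large enough that $K>\lambda$.

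Encoder $m$ computes the *coarse index* $j_m=\lfloor x_m/\eta\rfloor$. It divides the coarse cell into $T_m$ equal parts and writes the number of the part containing $x_m$ in a mixed radix system. From least to most significant, the digits are those of class 1, class 2, and so on up to class $K$, followed by one *bulk digit*.

The digits of classes $1,\dots,K$ are specified below. The radix of the bulk digit is the largest for which $T_m\le T$. The encoders jointly form four words.

**1) The tree word** conveys the residues $j_m\bmod N$.

Split the encoders into $\lceil M/r\rceil$ groups of size at most $r$. On $\mathbb Z_N$, with $|d|$ the cyclic distance from zero, define the distribution

$$
\nu(d)=Z^{-1}e^{-\eta^2|d|^2/2}.
$$

Its normalizer satisfies $\lambda\le Z\le1+\lambda\sqrt{2\pi}$. For a group of size $g$ with residues $a_1,\dots,a_g$, use the model

$$
q(a_1,\dots,a_g)=\frac1N\sum_{t\in\mathbb Z_N}\prod_{i=1}^g\nu(a_i-t). \tag{6}
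$$

A *node* of the group is a string $v\in\mathbb Z_N^{i-1}$ with $1\le i\le g$, and member $i$ is its *owner*. Under (6), the conditional law $q(\cdot|v)$ of $a_i$ is a mixture of shifts of $\nu$. Hence $\min\nu\le q(a|v)\le\eta$.

Assign distinct primes $p_v\ge\lambda/\min\nu$ to the nodes of all groups, using the smallest available. There are at most $MN^r$ nodes, and $\log(1/\min\nu)=O(\lambda^2)$. Chebyshev's estimate then gives $\log p_v=O(\lambda^2)$.

For each $v$, choose disjoint sets $E_v(a)\subset\mathbb Z_{p_v}$, $a\in\mathbb Z_N$, with

$$
|E_v(a)|=\lfloor p_vq(a|v)\rfloor\ge(1-\eta)p_vq(a|v).
$$

Choose maps $e_{v,a}:\mathbb Z_{p_v}\to E_v(a)$ whose fibers have size at most

$$
\lceil p_v/|E_v(a)|\rceil\le(1+3\eta)/q(a|v). \tag{7}
$$

For each node $v$ of its group, every member $l$ has a *tree digit* $u_{l,v}$ of radix $p_v$. All tree digits have class $\lambda$. Node $v$ has a slot in which the following contributions are added modulo $p_v$:

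- The owner $i$ contributes $e_{v,a_i}(u_{i,v})$.
- Each member $l<i$ with $a_l\ne v_l$ contributes the mask $u_{l,v}$.
- All other encoders contribute zero.

Let $A_1$ be the product of all the $p_v$. Let $S$ be the product of the radices of all tree digits of all encoders, so that $S\ge A_1$.

**2) The hash word** resolves the remaining uncertainty about the tree digits. Put

$$
\Gamma=N^{\lceil M/r\rceil}\Big[e^\eta(1+3\eta)(1+\lambda\sqrt{2\pi})\,e^{(1+2\eta)^2/2}\Big]^M,\qquad A_2=\lceil\Gamma S/A_1\rceil. \tag{8}
$$

Each encoder maps its tree digits to $\mathbb Z_{A_2}$, and the results are added. The maps are chosen in Lemma 2.

**3) The wrap word** conveys the higher bits of the coarse indices.

For each $k\ge1$ there is an integer $Q_k\in[y^3,2y^3]$, where $y=2^{k+2}M$, such that $(Q_k,(1+2^{-k}/M)Q_k]$ contains at least $4M$ primes. To see this, use Finsler's bound [14]: for an integer $x>1$, the interval $(x,2x]$ contains more than $x/(3\log2x)$ primes. Thus $(y^3,2y^3]$ contains at least $yM$ primes. One of its $2^kM$ equal subintervals contains at least $4M$ of them. The primes obtained for different $k$ are distinct.

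Put $N_k=2^kN$. For $\theta\in\{0,1,2,3\}$ define the half circle

$$
I_{k,\theta}=\{\theta N_k/4-N_k/8+i:\ 0\le i<N_k/2\}\subset\mathbb Z_{N_k}.
$$

For $m\ge2$ let $\theta_{m,k}=\lfloor4(j_{m-1}\bmod N_k)/N_k\rfloor$. Then

$$
|j_m-j_{m-1}|\le N_k/8\quad\Longrightarrow\quad j_m\bmod N_k\in I_{k,\theta_{m,k}}. \tag{9}
$$

Each pair $(m,k)$ with $2\le m\le M$ and $k\le K$ has four slots, indexed by $\theta$. Each slot takes a different one of the primes found for $k$ as its modulus. The pair uses four *wrap digits*, of class $k$ and radix $Q_k$.

- Encoder $m$ has one of them, $u$. In slot $\theta$ it contributes $u$ if $j_m\bmod N_k\in I_{k,\theta}$, and the reserved symbol $Q_k$ otherwise.
- Encoder $m-1$ has the other three. It contributes them, in order, to the three slots other than $\theta_{m,k}$.

Let $A_3$ be the product of all these moduli. Then $A_3\le e^4\prod_{k\le K}Q_k^{4(M-1)}$.

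**4) The guard word** absorbs the channel noise. For each $k\le K$, encoder 1 has a *guard digit* $u_k$ of class $k$ and radix $Q_k-2$. With $G_k=Q_1\cdots Q_k$ and $G_0=1$, the guard word is $\sum_{k\le K}(1+u_k)G_{k-1}$.

**Channel inputs.** By the Chinese remainder theorem, an encoder's contributions to the first three words are integers in $[0,A_1)$, $[0,A_2)$ and $[0,A_3)$. Each encoder writes its contributions into one integer with the following fields, starting from the least significant:

- the guard word, in a field of size $G_K$;
- the tree, hash and wrap words, in fields of sizes $MA_1$, $MA_2$ and $MA_3$;
- one field for each encoder's bulk digit, with size equal to its radix;
- an unbounded signed field, in which encoder 1 writes $j_1$.

The encoder transmits $4\lambda$ times this integer. Adding the $M$ integers causes no carry between fields.

Let $A$ be the product of the finite field sizes. We have $G_K\le2\prod_k(Q_k-2)$ and $A_1A_2\le2\Gamma S$. With the bound on $A_3$, this gives

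$$
A\le4e^4M^3\,\Gamma\prod_mT_m\le4e^4M^3\,\Gamma\,T^M. \tag{10}
$$

**Decoder.** The receiver rounds $z/(4\lambda)$ to an integer and reads the fields. It recovers the indices and digits by the procedures in the next two proofs, using a default value whenever a step has no valid unique outcome. It outputs the midpoint of each decoded fine cell, clipped to $[-T,T]$.

### B. Calculation of error probabilities

**Lemma 2.** *The tree word determines all residues $j_m\bmod N$ without error. For a suitable choice of hash maps, the tree and hash words determine all tree digits except with probability at most $e^{-\eta^2M/2}+e^{-\eta M}$.*

*Proof.* Suppose that $a_1,\dots,a_{i-1}$ are known in a group. No member masks the slot of $v=(a_1,\dots,a_{i-1})$. Its content lies in $E_v(a_i)$ and so identifies $a_i$. Induction gives all residues.

Next we count the tree digits compatible with the residues and the slot contents, in a group of size $g$. A node off the true path is masked by at least one member, so its slot equation has $p_v^{g-1}$ solutions. By (7), a node on the path has at most $p_v^{g-1}(1+3\eta)/q(a_i|v)$ solutions. The full list therefore has size at most

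$$
\frac{S}{A_1}\,(1+3\eta)^M\prod_{\text{groups}}\frac1{q(a_1,\dots,a_g)}.
$$

Keep only the term $t=\lfloor s/\eta\rfloor\bmod N$ in (6), and use $\eta\,|j_m-\lfloor s/\eta\rfloor|\le|w_m|+\eta$. If $\|w\|\le(1+\eta)\sqrt M$, then $\sum_m(|w_m|+\eta)^2\le(1+2\eta)^2M$. By (8), the list then has size at most $e^{-\eta M}A_2$. By Gaussian concentration, the condition on $\|w\|$ fails with probability at most $e^{-\eta^2M/2}$.

The decoder selects the list entry with the received hash. For independent, uniformly random hash maps, each wrong entry matches with probability $1/A_2$. The union bound proves the estimate on average over the maps, and hence for some fixed choice. ∎

Put $\xi=\max\{|n|,\ \max_{m\ge2}|w_m-w_{m-1}|\}$. The union bound gives

$$
\Pr\{\xi\ge2^k\lambda\}\le\varepsilon_k:=2M\exp(-4^{k-1}\lambda^2). \tag{11}
$$

**Lemma 3.** *Suppose $\xi<2^k\lambda$, where $1\le k\le K$. Then all fields above the guard word are read correctly. All coarse indices, and all guard and wrap digits of class at least $k$, are decoded correctly.*

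*Proof.* If $k=1$, rounding removes the noise. If $k\ge2$, the rounded integer is wrong by at most $2^{k-2}\le G_{k-2}$. The place of weight $G_{k-2}$ holds a value between $1$ and $Q_{k-1}-2$, so no carry or borrow leaves it. This proves the claims about the fields and the guard digits.

The receiver reads $j_1$ directly and knows every $j_m\bmod N$ by Lemma 2. Suppose it knows $j_{m-1}$, and hence every $\theta_{m,i}$. Slot $\theta_{m,i}$ of the pair $(m,i)$ holds only the contribution of encoder $m$. It therefore shows whether $j_m\bmod N_i$ lies in $I_{i,\theta_{m,i}}$.

This half circle contains exactly one of the two lifts of each residue modulo $N_{i-1}$. Taking $i=1,\dots,K$ in turn thus gives $j_m\bmod N_K$. The hypothesis implies

$$
|j_m-j_{m-1}|\le2^k\lambda^2=N_k/8<N_K/2.
$$

So $j_m$ is the representative nearest to $j_{m-1}$.

Finally, let $i\ge k$. By (9), slot $\theta_{m,i}$ holds the wrap digit of encoder $m$. The receiver now knows all four contributions of that encoder. Subtracting them reveals the three wrap digits of encoder $m-1$. ∎

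### C. Distortion and power calculation

*Distortion.* Let $W_k$ be the largest, over the encoders, of the product of the radices of classes at most $k$. It depends only on $M$ and $k$. Apart from tree digits, an encoder has at most five digits in each class. Hence, for an absolute constant $C$,

$$
\log W_k\le Ck(k+\lambda)+C\lambda^2N^r\,\mathbf 1\{k\ge\lambda\}. \tag{12}
$$

For fixed $M$ this gives $W_K=o(T)$, so $T_m/T\to1$.

Uniform quantization contributes $(1+o(1))\eta^2/(12T^2)$ to the mean squared error. If only digits of classes at most $k$ are wrong, the error before clipping is at most $\eta W_k/T_m$. By Lemmas 2 and 3 and (11), wrong digits on the event $\{\xi<2^K\lambda\}$ therefore add at most $(\eta/T_m)^2\delta_M$, where

$$
\delta_M=W_\lambda^2\big(e^{-\eta^2M/2}+e^{-\eta M}\big)+\sum_{k\ge1}W_k^2\varepsilon_k .
$$

By (12), $\delta_M$ is finite. It depends on neither $T$ nor $\rho$.

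The event $\{\xi\ge2^K\lambda\}$ has probability at most $2M\exp(-\log^2T)$. Because of clipping, the error is always at most $|x_m|+T$. By the Cauchy-Schwarz inequality, this event contributes $o(T^{-2})$. Clipping can increase the error only when $|x_m|>T$, which also contributes $o(T^{-2})$.

In the original units, for fixed $M$ and $\rho$, we obtain

$$
D\le\frac{\sigma^2\eta^2}{T^2}\Big(\frac1{12}+\delta_M+o(1)\Big). \tag{13}
$$

*Power.* We have $|f_1|\le4\lambda A(2+\lambda|x_1|)$, and $|f_m|\le4\lambda A$ for $m\ge2$. Each encoder thus uses power at most $64\lambda^4A^2/\sigma^2$. By (10), each meets the individual limit $P$ if $T$ is defined by

$$
P=c_M\Gamma^2T^{2M}/\sigma^2,\qquad c_M=1024\,e^8\lambda^4M^6. \tag{14}
$$

### D. High SNR analysis

By (14), $D_0=\sigma^2(Mc_M)^{-1/M}\Gamma^{-2/M}T^{-2}$. Dividing (13) by this gives

$$
\overline L_M(\rho)\le U_M:=(Mc_M)^{1/M}\,\eta^2\Gamma^{2/M}\Big(\frac1{12}+\delta_M\Big),
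$$

which is finite and free of $\rho$.

Now let $M\to\infty$. The first factor tends to 1. Since $\eta\to0$ and $(\log N)/r\to0$, (8) gives $\eta^2\Gamma^{2/M}\to2\pi e$.

It remains to show that $\delta_M\to0$. We have $\lambda^2N^r=M^{o(1)}$, so $\log W_\lambda=M^{o(1)}$. Since $\eta^2M=M^{1-o(1)}$, the first term of $\delta_M$ tends to zero. Also $4^k\ge M$ whenever $k\ge\lambda$. For large $M$, (12) therefore gives

$$
2\log W_k+\log2M\le4^{k-2}\lambda^2\qquad\text{for all }k\ge1.
$$

The series in $\delta_M$ is then at most $\sum_k\exp(-3\cdot4^{k-2}\lambda^2)$, which tends to zero. Hence $U_M\to\pi e/6$, and Theorem 1(b) is proved. ∎

## IV. An explicit scheme for any number of sources

Part (c) follows by adding standard companding to the nested structure of DQLC. We use the original units and put $\kappa=\pi\sqrt3/2$. By the Panter-Dite formula [15], an optimal $J$-level quantizer for $\mathcal N(0,1)$ has distortion $(\kappa+o(1))/J^2$.

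For a target distortion $d\to0$, set

$$
\Delta=\sqrt{12d},\qquad J=\lceil\sqrt{\kappa/d}\,\rceil,\qquad\ell=\sqrt{12\kappa/d}.
$$

Encoder 1 uses a uniform quantizer of step $\Delta$. Encoders $2,\dots,M-1$ use optimal $J$-level quantizers, with indices $0,\dots,J-1$. Encoder $m<M$ transmits its index multiplied by $J^{M-1-m}(\ell+2\sqrt\ell)$. Encoder $M$ transmits $\ell F(x_M)$, where $F$ is the distribution function of $\mathcal N(0,3)$.

If $|n|<\sqrt\ell$, the receiver recovers all indices and the value $F(x_M)+n/\ell$. It clips this value to $[1/\ell,1-1/\ell]$ and applies $F^{-1}$. With all estimates clipped to $[-\ell,\ell]$, the event $|n|\ge\sqrt\ell$ contributes $o(d)$.

For fixed $x_M$ and $n$, we have $\ell(\hat x_M-x_M)\to n/F'(x_M)$. To pass to expectations, put $u=\min\{F(x_M),1-F(x_M)\}$. On $\{|n|<\sqrt\ell\}$, the clipped value lies within $(1+|n|)/\ell$ of $F(x_M)$. Every $v$ between the two satisfies $\min\{v,1-v\}\ge u/(1+|n|)$. Since $(F^{-1})'(v)\le C/\min\{v,1-v\}$,

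$$
\ell\,|\hat x_M-x_M|\le C(1+|n|)^2/u.
$$

The right side is square integrable, because $u^{-2}=O((1+x_M^2)e^{x_M^2/3})$. Dominated convergence gives $\ell^2D_M\to\mathbf E\,F'(x_M)^{-2}=12\kappa$.

Every source thus has distortion $(1+o(1))d$. Encoder 1 dominates the total power, which is

$$
(1+o(1))\big(\ell J^{M-2}/\Delta\big)^2=(1+o(1))\,\kappa^{M-1}d^{-M}.
$$

Hence $D^*\le(1+o(1))\kappa^{1-1/M}(MP)^{-1/M}$, which is Theorem 1(c). ∎

This bound is below (1), evaluated at $b=4$, for every $M\ge2$ when $\rho\le0.48$. For independent sources it gives 2.17 dB at $M=2$ and 2.90 dB at $M=3$. The corresponding values of (1) are about 3.6 dB and 4.8 dB.

## V. Summary and extensions

For many equally correlated Gaussian sources, the least high-SNR loss of zero-delay distributed JSCC lies between $\sqrt2$ and $\pi e/6$ in the limit. Most of the loss estimated for DQLC can therefore be removed. What remains is within 0.03 dB of the space-filling loss of a scalar quantizer.

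We have not closed this last gap, nor shown that the loss converges as $M\to\infty$. The constants $U_M$ converge slowly, and the scheme of Section III is not intended as a practical design. For few, strongly correlated sources we prove a finite loss, uniform in $\rho$, but claim no numerical improvement on (1). The optimal loss for a fixed $M$, and the behavior at moderate SNR, remain open.

## Appendix

**Lemma 4.** *Let $p(u)=\int e^{-(u-y)^2}\mu(dy)$ for a positive measure $\mu$. Suppose $p(u)\le e^{u^2}$ for all $u$, with equality at $u_0\pm\delta$, where $\delta>0$. Then the mean of $p$ on $[u_0-\delta,u_0+\delta]$ is at least 1.*

*Proof.* The function $L(v)=p(u_0+v)e^{v^2-2u_0v-u_0^2}$ is a Laplace transform $\int e^{vy}\tilde\mu(dy)$ of a positive measure. It lies below $e^{2v^2}$ and touches it at $\pm\delta$. Choose $k>0$ with $k\tanh k\delta=4\delta$, and put

$$
F(v)=L(v)-e^{2\delta^2}\frac{\cosh kv}{\cosh k\delta}.
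$$

Then $F$ and $F'$ vanish at $\pm\delta$. We first show that $F\ge0$ on $[-\delta,\delta]$.

The function $H=F''-k^2F$ satisfies

$$
H''-k^2H=\int(y^2-k^2)^2e^{vy}\tilde\mu(dy)\ge0.
$$

So $H$ has no positive local maximum, and $\{H\le0\}\cap[-\delta,\delta]$ is an interval or is empty. To the left of this interval, or everywhere if it is empty,

$$
F(v)=\frac1k\int_{-\delta}^vH(a)\sinh k(v-a)\,da\ge0.
$$

The same argument applies to its right. On the interval itself $F''\le k^2F$, which excludes a negative interior minimum. Thus $F\ge0$.

Put $t=k\delta$ and $\zeta=t\tanh t=4\delta^2$. Using $F\ge0$ and $e^{u_0^2}\cosh(2u_0v)\ge1$, the mean of $p$ is at least $e^{\Lambda(t)}$, where

$$
\Lambda(t)=\frac\zeta2-\log\cosh t+\log\int_0^1e^{-\zeta a^2/4}\cosh(ta)\,da. \tag{15}
$$

We show that $\Lambda(t)\ge0$ for all $t>0$. Let $\tau=(\tanh t)/t$. Jensen's inequality with weight proportional to $\cosh ta$ gives

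$$
\Lambda\ge\Lambda_0:=\log\tau+\zeta/4+(1-\tau)/2.
$$

*The range $t\le1.5$.* Since $\log\tau\ge(\tau-1/\tau)/2$, we have $4\Lambda_0\ge t\tanh t+2-2t\coth t$. With $x=2t$, this last expression has the sign of

$$
\sinh x-\frac x4(\cosh x+3)=\sum_{i\ge1}\frac{(3-2i)\,x^{2i+1}}{4\,(2i+1)!}.
$$

After division by $x^3$ the series is decreasing. It is positive at $x=3$, and hence on $(0,3]$.

*The range $t\ge4.5$.* Here $-1/t\le\tau'/\tau\le0$ and $\zeta'\ge1$, so $\Lambda_0'\ge\frac14-\frac1t>0$. Also $\Lambda_0(4.5)>0.009$.

*The range $1.5\le t\le4.5$.* Let $S$ have density proportional to $e^{ta-\zeta a^2/4}$ on $[-1,1]$. Differentiating (15) twice gives

$$
\Lambda''=-\operatorname{sech}^2t+\tfrac14\zeta''\,\mathbf E(2-S^2)+\operatorname{Var}(S-\zeta'S^2/4).
$$

In this range $\zeta''=2(1-\zeta)\operatorname{sech}^2t<0$.

A real random variable $S$ with log-concave density $f$ satisfies $\operatorname{Var}\log f(S)\le1$ [16]. Thus $\operatorname{Var}(tS-\zeta S^2/4)\le1$. Since $\zeta'=\zeta/t+t\operatorname{sech}^2t$ and $\operatorname{Var}S^2\le\frac14$, it follows that

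$$
\Lambda''\le-\operatorname{sech}^2t+\Big(\frac1t+\frac{t\operatorname{sech}^2t}8\Big)^2\le\frac1{t^2}.
$$

For $t=(1-\theta)t_1+\theta t_2$ with $t_1<t_2$ in this range and $0\le\theta\le1$, we therefore have

$$
\Lambda(t)\ge(1-\theta)\Lambda(t_1)+\theta\Lambda(t_2)-\tfrac12\theta(1-\theta)(t_2/t_1-1)^2.
$$

By the Cauchy-Schwarz inequality, the right side is nonnegative whenever

$$
\sqrt{\Lambda(t_1)}+\sqrt{\Lambda(t_2)}\ge(t_2/t_1-1)/\sqrt2. \tag{16}
$$

The integral in (15) is a Gaussian integral. Evaluating it gives the following lower bounds.

| $t$ | 1.5 | 2 | 2.6 | 3 | 3.5 | 4.5 |
|---|---|---|---|---|---|---|
| $\Lambda(t)>$ | 0.038 | 0.022 | 0.0059 | 0.0027 | 0.009 | 0.05 |

Each consecutive pair satisfies (16). ∎

**Lemma 5.** *Let $\omega$ and $\alpha$ be as in Section II-D. Then*

*(i)* $\ \omega(b)-b\,\omega'(b)\ge2$ *for $b>0$, $b\ne2$;*

*(ii)* $\ \int_0^re^{-b^2/2}\omega(b)\,db\ge\alpha\,r\,e^{-r^2/6}$ *for $r\ge0$.*

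*Proof.* (i) For $b<2$, put $x=b^2/4$. The left side is $e^x(1-2x)+1+4x$. This is concave on $[0,1]$, with endpoint values $2$ and $5-e>2$. For $b>2$ the left side is $e+1+b^2$.

(ii) For $0<r\le2$, put $x=r^2/12\le\frac13$. The integral equals $re^{-r^2/6}\,\Xi(x)$, where

$$
\Xi(x)=\int_0^1e^{(2-3a^2)x}\,da+e^{-4x}.
$$

The function $\Xi$ is convex. Its power series gives $\Xi(0.24)>1.6823$ and $-0.0011<\Xi'(0.24)<0$. The tangent at $0.24$ then shows that $\Xi>1.6821>\alpha=1.68179\ldots$ on $[0,\frac13]$.

For $r\ge2$ we have $\omega(r)\ge3-r^2$. The derivative of the difference between the two sides of (ii) is therefore at least

$$
(r^2-3)\,e^{-r^2/2}\big(\alpha e^{r^2/3}/3-1\big)>0.
$$

So the inequality persists beyond $r=2$. ∎
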